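\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\As}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\asms}{\mathit{asms}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Thy}{\mathit{Th}}
\newcommand{\Def}{\mathit{def}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Supp}{\mathrm{Sup}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}

\title{Unconditional Exponential Lower Bounds for Structure-Preserving Instantiations of Non-Flat Assumption-based Argumentation}
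\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-flat \emph{assumption-based argumentation (ABA)} can be evaluated by instantiating a bipolar argumentation framework (BAF). Lehtonen et al.\ (2024) showed that, unless the polynomial hierarchy collapses, there is in general no polynomial-size graph from which admissible or complete assumption sets can be recognized in polynomial time.
For three classes of instantiations and both semantics, we prove exponential lower bounds without any complexity-theoretic hypothesis.
If each extension is represented by all arguments built from its assumptions, as is usual, then some frameworks of size $s$ need $2^{\Omega(s)}$ arguments, whichever arguments, attacks and supports are chosen. This is optimal up to the constant in the exponent.
If only the inclusions between extensions have to be preserved, the same bound holds for Dung's frameworks, and for BAFs under admissible semantics.
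For BAFs that preserve inclusions and whose admissible sets yield self-defending assumption sets, we obtain $2^{\Omega(\sqrt n)}$ on polynomial-size frameworks with $n$ assumptions.
Under complete semantics, once either of these two conditions is dropped, polynomial-size instantiations exist if and only if $\coNP\subseteq\NPpoly$.
The same equivalence holds for arbitrary representations with nondeterministic recognition, which strengthens the earlier theorem in its full generality.
\end{abstract}

\section{Introduction}

Structured argumentation builds arguments from a knowledge base, while abstract argumentation evaluates them by looking only at a graph, such as an argumentation framework (AF)~\cite{Dung}. Instantiations connect the two levels, and their size limits what a solver working on the graph can achieve.

For assumption-based argumentation (ABA)~\cite{BDKT}, much depends on whether assumptions can be derived. In \emph{flat} frameworks they cannot, and polynomially many arguments suffice after a suitable preprocessing~\cite{LRUW}. \emph{Non-flat} frameworks are computationally harder~\cite{DNT}. They have been captured by bipolar AFs (BAFs)~\cite{UPRT} and by frameworks with collective attacks and supports~\cite{BRU}.

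The closest earlier work is by Lehtonen, Rapberger, Toni, Ulbricht and Wallner~\cite{LRTUW}. Their Theorem~3.1 uses compilability theory~\cite{CDLS} to exclude polynomial-size AFs and BAFs from which admissible or complete assumption sets can be recognized in polynomial time, unless the polynomial hierarchy collapses. They conclude, under that hypothesis, that instantiations with the usual correspondence between arguments and assumptions cannot have polynomial size. Three gaps remain. The bound is conditional. It is only superpolynomial, while the known instantiation is exponential. Finally, it does not cover instantiations with auxiliary arguments in which the extension representing a given assumption set is hard to find.

We address all three. Our contributions are as follows.
\begin{itemize}
\item For \emph{canonical} instantiations, those with the usual correspondence, we prove unconditionally that some frameworks $D$ need $2^{\Omega(|D|)}$ arguments. No notion of redundancy that keeps this correspondence can therefore bring the worst case below $2^{\Theta(|D|)}$. \hfill Section~\ref{sec:canonical}
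\item We allow arbitrary auxiliary arguments, provided that inclusions between extensions are preserved. We obtain $2^{\Omega(|D|)}$ for AFs, and for BAFs under admissible semantics. For BAFs under complete semantics that are also \emph{defense-sound}, we obtain $2^{\Omega(\sqrt n)}$ with $n$ assumptions. The latter bound holds on frameworks whose extensions are recognizable in polynomial time, so compilability arguments cannot yield it. \hfill Section~\ref{sec:auxiliary}
\item Within the last class, we instantiate flat frameworks with $O(|D|^2)$ arguments, and arbitrary ones with $O(n2^{n/2}+|D|^2)$. Flat and non-flat ABA are thus separated unconditionally in this class. \hfill Section~\ref{sec:upper}
\item We extend the theorem of~\cite{LRTUW} to nondeterministic recognition, under the same hypothesis. We also show that, under complete semantics, a superpolynomial bound for unrestricted instantiations is \emph{equivalent} to $\coNP\not\subseteq\NPpoly$. This remains so if just one of order preservation and defense-soundness is required. \hfill Section~\ref{sec:general}
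\end{itemize}

Two of our lower bounds extract monotone circuits from instantiations. Monotone complexity has been used in a similar spirit for decompositions of global constraints~\cite{BKNW} and for query rewriting~\cite{GKKPSZ}. The lower bounds from complexity theory that we apply are due to others and are stated in Section~\ref{sec:background}. Full proofs of our results are in the appendix.

\section{Background}\label{sec:background}

\paragraph{Assumption-based Argumentation.}
An ABA framework (ABAF) $D=(\mathcal L,\mathcal R,\As,\overline{\phantom a})$ has a finite set $\mathcal L$ of atoms, a finite set $\mathcal R$ of rules $p\gets p_1,\dots,p_k$ ($k\ge0$), a non-empty set $\As\subseteq\mathcal L$ of assumptions, and a contrary $\overline a\in\mathcal L$ for each $a\in\As$. Its size $|D|$ is $|\mathcal L|$ plus the number of atom occurrences in rules. Throughout, $n=|\As|$.

For $S\subseteq\As$, let $\Thy_D(S)$ be the least superset of $S$ that is closed under the rules. The set $S$ is \emph{closed} if $\Thy_D(S)\cap\As=S$, and $D$ is \emph{flat} if all sets of assumptions are closed. We say that $S$ \emph{attacks} $a$ if $\overline a\in\Thy_D(S)$, and that it attacks a set if it attacks one of its members. It is \emph{conflict-free} if it does not attack itself. It \emph{defends} $a$ if it attacks every closed set that attacks $a$. Let $\Def_D(S)$ be the set of assumptions that $S$ defends. Then $S$ is \emph{admissible}, $S\in\adm(D)$, if it is closed, conflict-free and $S\subseteq\Def_D(S)$. It is \emph{complete}, $S\in\com(D)$, if moreover $S=\Def_D(S)$.

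\paragraph{Bipolar Argumentation.}
We use the semantics of~\cite{UPRT}. A BAF $\F=(A,\Att,\Supp)$ is a finite set of arguments with binary attack and support relations. It is an AF if $\Supp=\emptyset$. A set $E\subseteq A$ is closed if it contains every argument supported by one of its members, and $\cl(c)$ is the least closed set containing $c$. Closed sets are preserved by unions and intersections.

The set $E$ defends $b$ if it attacks every closed set that attacks $b$. Equivalently, $E$ attacks $\cl(c)$ for each attacker $c$ of $b$. The set $\Gamma(E)$ of defended arguments is monotone in $E$. Conflict-freeness, $\adm(\F)$ and $\com(\F)$ are defined as above, with $\Gamma$ in place of $\Def_D$. Membership in $\adm(\F)$ and in $\com(\F)$ can be checked in polynomial time. In an AF, each admissible set is contained in a complete one~\cite{Dung}.

\paragraph{ABA and Bipolar Argumentation.}
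The \emph{standard instantiation} $\F_D$ has an argument $S\vdash p$ whenever $p$ has a derivation tree whose assumption leaves form the set $S$. We put $\asms(S\vdash p)=S$ and extend $\asms$ to sets of arguments by union. The argument $S\vdash p$ attacks $T\vdash q$ if $p$ is the contrary of a member of $T$, and it supports $\{a\}\vdash a$ if $a\in\Thy_D(S)\cap\As$. There are at most $2^n|\mathcal L|$ arguments.

\begin{fact}[{\cite[Theorem 4.3]{UPRT}}]\label{fact:standard}
If $E\in\com(\F_D)$, then $\asms(E)\in\com(D)$. If $S\in\com(D)$, then $\{b\mid\asms(b)\subseteq S\}\in\com(\F_D)$.
\end{fact}

\paragraph{Computational Complexity.}
We identify sets with their characteristic vectors. A \emph{monotone circuit} has binary $\wedge$- and $\vee$-gates and the constants $0,1$. Its size is its number of gates.

\begin{fact}[{Sheshadri \cite[Theorem 4]{She}}]\label{fact:monotone}
There is a polynomial-time computable family of monotone functions on $N$ variables that requires monotone circuits of size $2^{\Omega(\sqrt N)}$.
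\end{fact}

Fact~\ref{fact:monotone} comes from a recent preprint, and we need it only for the exponent. Tardos' classical theorem~\cite{Tar} is the same statement with $2^{N^{\Omega(1)}}$. Using it instead replaces $2^{\Omega(\sqrt n)}$ by $2^{n^{\Omega(1)}}$ in our results.

Let $\Theta$ be an unsatisfiable CNF in the variables $z_1,\dots,z_\nu$, and let $[q]=\{1,\dots,q\}$. In the communication problem $\mathrm{Search}_q(\Theta)$, Alice holds $\alpha\in[q]^\nu$ and Bob holds $\beta\in[q]^\nu$. They must find a clause that is false under the assignment making $z_i$ true iff $\alpha_i=\beta_i$. Let $\mathrm{NS}(\Theta)$ be the least degree of a Nullstellensatz refutation of $\Theta$ over the reals. We use this quantity only through the next two facts. The first is the cited theorem for the equality gadget on $[q]$, which has rank $q$.

\begin{fact}[{de Rezende et al.\ \cite[Theorem 3.1]{RMNPRV}}]\label{fact:lifting}
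If $\Theta$ is an unsatisfiable $k$-CNF in $\nu$ variables and $q\ge 12\mathrm{e}\,\nu k/\mathrm{NS}(\Theta)$, then every deterministic protocol for $\mathrm{Search}_q(\Theta)$ uses at least $\mathrm{NS}(\Theta)$ bits in the worst case.
\end{fact}

\begin{fact}[Buss et al.\ \cite{BGIP}]\label{fact:tseitin}
There are constants $k$ and $\delta>0$ and, for infinitely many $\nu$, an unsatisfiable $k$-CNF $\Theta$ with $\nu$ variables, $O(\nu)$ non-empty clauses and $\mathrm{NS}(\Theta)\ge\delta\nu$. Tseitin formulas of bounded-degree expanders have these properties.
\end{fact}

Finally, $\coNP\subseteq\NPpoly$ implies that the polynomial hierarchy collapses to its third level~\cite{Yap}.

\section{Lower Bounds Without Complexity Assumptions}\label{sec:lower}

We fix $\sigma\in\{\adm,\com\}$ for this section.

\subsection{Instantiations and the Main Result}

A lower bound should not depend on one particular way of generating arguments. We therefore keep only the correspondence between extensions. The definition is modeled on Fact~\ref{fact:standard} and on translations that preserve extensions under projection~\cite{DW}.

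\begin{definition}\label{def:instantiation}
A \emph{$\sigma$-instantiation} of an ABAF $D$ consists of a BAF $\F=(A,\Att,\Supp)$, a labeling $\asms\colon A\to2^{\As}$, extended to sets by union, and a map $\ext\colon\sigma(D)\to\sigma(\F)$ such that
\[
\asms(E)\in\sigma(D)\ \text{ for all }E\in\sigma(\F),\qquad \asms(\ext(S))=S\ \text{ for all }S\in\sigma(D).
\]
Write $A[S]=\{b\in A\mid\asms(b)\subseteq S\}$. The instantiation is
\begin{itemize}
\item \emph{canonical} if $\ext(S)=A[S]$ for all $S\in\sigma(D)$;
\item \emph{order-preserving} if $S\subseteq T$ implies $\ext(S)\subseteq\ext(T)$ for all $S,T\in\sigma(D)$;
\item \emph{defense-sound} if $\asms(E)\subseteq\Def_D(\asms(E))$ for all $E\in\adm(\F)$.
\end{itemize}
\end{definition}

Arguments need not be derivations, labels may be empty, and attacks and supports are arbitrary. Neither $\F$ nor $\ext$ has to be efficiently computable. Every canonical instantiation is order-preserving, and every $\adm$-instantiation is defense-sound.

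\begin{proposition}\label{prop:standard}
$\F_D$ is a canonical and defense-sound $\com$-instantiation of $D$.
\end{proposition}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\sigma\in\{\adm,\com\}$. Each of the following statements holds for some infinite family of ABAFs $D$.
\begin{enumerate}
\item[(a)] Every canonical $\sigma$-instantiation of $D$ has $2^{\Omega(|D|)}$ arguments.
\item[(b)] Every order-preserving $\sigma$-instantiation of $D$ has $2^{\Omega(|D|)}$ arguments, provided that it is an AF or that $\sigma=\adm$.
\item[(c)] Every order-preserving and defense-sound $\sigma$-instantiation of $D$ has $2^{\Omega(\sqrt n)}$ arguments. Here $|D|$ is polynomial in $n$, and membership in $\sigma(D)$ is decidable in polynomial time.
\end{enumerate}
Each of these ABAFs has exactly one rule whose head is an assumption. Each also has a canonical and defense-sound $\sigma$-instantiation that is an AF with $2^{O(n)}$ arguments.
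\end{theorem}

The last sentence shows that all the instantiations in question exist, so the bounds are not caused by a lack of expressiveness. It also shows that (a) and (b) are tight for their families, up to the constant in the exponent. For $\sigma=\com$, the standard instantiation gives the matching bound $2^{O(|D|)}$ in (a) for all ABAFs.

\subsection{Encoding Monotone Functions by Defense}

Let $X$ and $Y$ be disjoint finite sets, $X'=\{x'\mid x\in X\}$ and $\Lit=\{y,\neg y\mid y\in Y\}$. Let $H$ be a monotone circuit with inputs $X'\cup\Lit$. For $Z\subseteq X$ and a total assignment $\tau$ to $Y$, viewed as a set of literals, let $H(Z,\tau)$ be the value of $H$ when exactly the inputs in $\{x'\mid x\in X\setminus Z\}\cup\tau$ are true. Define
\[
f_H(Z)=1\quad\text{iff}\quad H(Z,\tau)=0\text{ for all }\tau .
\]
The function $f_H$ is monotone. We only consider circuits with $f_H(X)=1$.

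We construct an ABAF in which $Z$ defends an assumption $w$ exactly if $f_H(Z)=1$. Inconsistent sets of literals are neutralized by a derivable assumption $d$, a device taken from the hardness proof in~\cite{LRTUW}.

\begin{definition}
The ABAF $D_H$ has the assumptions $X\cup X'\cup\Lit\cup\{w,d\}$. Its other atoms are a fresh contrary for each assumption, the gates of $H$, and $\mathit{inc}$. Its rules are
\begin{align*}
&\overline x\gets x',\qquad \overline{x'}\gets x &&(x\in X),\\
&\overline a\gets a &&(a\in X'\cup\Lit),\\
&\mathit{inc}\gets y,\neg y &&(y\in Y),\\
&g\gets g_1,g_2 &&(\text{gates }g=g_1\wedge g_2),\\
&g\gets g_1,\qquad g\gets g_2 &&(\text{gates }g=g_1\vee g_2),\\
&g\gets{} &&(\text{gates }g=1),
\end{align*}
together with $d\gets\mathit{inc}$, the fact $\overline d\gets{}$, and $\overline w\gets o$, where $o$ is the output of $H$.
\end{definition}

Thus $D_H$ has $2|X|+2|Y|+2$ assumptions, and its size is linear in $|X|$, $|Y|$ and the size of $H$. Only $d\gets\mathit{inc}$ has an assumption as its head.

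\begin{example}
Let $H=(x_1'\vee y)\wedge(x_2'\vee\neg y)$, so that $f_H(Z)=1$ iff $Z=\{x_1,x_2\}$. The set $\{y,\neg y\}$ attacks $w$, and $\{x_1,x_2\}$ does not attack it. This does no harm, because all its closed supersets contain the attacked assumption $d$. The complete sets are $\emptyset$, $\{x_1\}$, $\{x_2\}$ and $\{x_1,x_2,w\}$.
\end{example}

\begin{lemma}\label{lem:encoding}
The conflict-free sets of $D_H$ are the sets $S\subseteq X\cup\{w\}$. Each of them is closed and, with $Z=S\cap X$, satisfies
\[
\Def_{D_H}(S)=\begin{cases}Z\cup\{w\}&\text{if }f_H(Z)=1,\\ Z&\text{otherwise.}\end{cases}
\]
In particular, $Z\cup\{w\}\in\sigma(D_H)$ iff $f_H(Z)=1$, and $X\cup\{w\}$ is the greatest member of $\sigma(D_H)$. Moreover, $D_H$ has a canonical and defense-sound $\sigma$-instantiation that is an AF with $O(2^{|X|})$ arguments.
\end{lemma}

\subsection{A Lower Bound For Canonical Instantiations}\label{sec:canonical}

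A BAF can reject a set $A[S]$ for four reasons: a conflict, a missing supported argument, an undefended member, or a defended non-member. The map $S\mapsto A[S]$ preserves intersections. At the boundary of $f_H$, this leaves only the third reason, which is expressed by a shallow monotone formula.

\begin{proposition}\label{prop:formula}
Suppose that $f_H(X\setminus\{x\})=1$ for all $x\in X$. If $D_H$ has a canonical $\sigma$-instantiation with $m$ arguments, then $f_H$ is a conjunction of at most $m^2+1$ negation-free DNFs with at most $m$ terms each.
\end{proposition}

Theorem~\ref{thm:main}(a) follows by taking for $f_H$ the dual of a monotone constraint satisfaction function~\cite{GP}. Pitassi and Robere~\cite{PR} first proved strongly exponential monotone formula bounds for functions of this kind. For us it matters in addition that $H$ has linear size.

The bound carries over to admissible semantics in the premise-augmented BAFs of~\cite{UPRT}, with $\asms$ as premise function. There, an admissible set $E$ must also satisfy $E=A[\asms(E)]$. Our proof only considers sets of the form $A[S]$, and these have this property.

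\subsection{Lower Bounds With Auxiliary Arguments}\label{sec:auxiliary}

In a canonical instantiation, the presence of an argument in $\ext(S)$ is a conjunction of assumptions. Order preservation is much more liberal: an argument may record any monotone property of $S$, such as the derivability of an atom.

\paragraph{AFs and Admissible Semantics.}
In these cases, two extensions can lack a common upper bound only because of an attack between them. A single non-flat rule, however, can make two extensions incompatible exactly if they encode the same bit string. A fooling-set argument for the equality function then gives Theorem~\ref{thm:main}(b).

\begin{proposition}\label{prop:equality}
For each $k\ge2$ there is an ABAF $D_k$ of size $O(k)$, with $4k+3$ assumptions and one rule whose head is an assumption, such that the following holds. Every order-preserving $\sigma$-instantiation of $D_k$ has at least $2^k$ arguments, provided that it is an AF or that $\sigma=\adm$. Some canonical and defense-sound $\sigma$-instantiation of $D_k$ is an AF with $2^{k+1}$ arguments.
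\end{proposition}

\paragraph{Defense-Sound BAFs.}
Under complete semantics, supports can enforce incompatibilities without attacks, so a different argument is needed. Within a fixed conflict-free set, the greatest admissible subset is found by repeatedly deleting arguments. This process is a monotone circuit.

\begin{proposition}\label{prop:circuit}
Let a defense-sound $\sigma$-instantiation of $D_H$ have $m$ arguments. Suppose that there are $t$ conflict-free sets such that each $\ext(S)$ is contained in one of them. Then $f_H$ has a monotone circuit of size $O(t(m^3+m|X|))$.
\end{proposition}

For an order-preserving instantiation, the single set $\ext(X\cup\{w\})$ suffices. With Fact~\ref{fact:monotone}, this gives Theorem~\ref{thm:main}(c). Without order preservation we still get a trade-off.

\begin{corollary}\label{cor:tradeoff}
Each ABAF of Theorem~\ref{thm:main}(c) has exactly one maximal $\sigma$-set. If a defense-sound $\sigma$-instantiation of it has $m$ arguments and $t$ maximal $\sigma$-sets, then $mt\ge2^{\Omega(\sqrt n)}$.
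\end{corollary}

\section{Towards Small Instantiations}\label{sec:upper}

Proposition~\ref{prop:circuit} has a converse: monotone circuits for defense yield instantiations.

\begin{proposition}\label{prop:upper}
Suppose that $\Def_D$ is computed by a monotone circuit with $s$ gates, where $\vee$-gates may have any fan-in. Then $D$ has an order-preserving and defense-sound $\com$-instantiation with $O(s+|D|^2)$ arguments.
\end{proposition}

For the frameworks $D_H$, the least size of such an instantiation is therefore the monotone circuit size of $f_H$, up to polynomials in that size and in $|D_H|$. We also obtain two general bounds.

\begin{corollary}\label{cor:upper}
Every ABAF $D$ has an order-preserving and defense-sound $\com$-instantiation with $O(n2^{n/2}+|D|^2)$ arguments. If $D$ is flat, then $O(|D|^2)$ arguments suffice.
\end{corollary}

Polynomial instantiations of flat ABA are due to Lehtonen et al.~\cite{LRUW}. The second statement confirms that they can be found within the class covered by Theorem~\ref{thm:main}(c). The first halves the exponent in the bound $2^n|\mathcal L|$ of~\cite{LRTUW} on the number of arguments. It uses auxiliary arguments, and we claim no such saving for the number of attacks.

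\section{Unrestricted Instantiations and Compilability}\label{sec:general}

We now ask what remains if the structural conditions are removed. Call $\sigma$ \emph{$\NP$-compilable} if there are a language $L\in\NP$ and, for every ABAF $D$, a string $\chi_D$ of length polynomial in $|D|$ such that $S\in\sigma(D)$ iff $(\chi_D,S)\in L$. The map $D\mapsto\chi_D$ need not be computable.

\begin{theorem}\label{thm:equivalence}
The following statements are equivalent, where ``small'' means that the number of arguments is bounded by a fixed polynomial in $|D|$.
\begin{enumerate}
\item[(1)] $\coNP\subseteq\NPpoly$.
\item[(2)] $\adm$ is $\NP$-compilable.
\item[(3)] $\com$ is $\NP$-compilable.
\item[(4)] Every ABAF in which $\emptyset$ is closed has a small $\adm$-instantiation.
\item[(5)] Every ABAF has a small $\com$-instantiation.
\item[(6)] Every ABAF has a small defense-sound $\com$-instantiation.
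\item[(7)] Every ABAF has a small order-preserving $\com$-instantiation.
\end{enumerate}
In particular, all of them fail unless the polynomial hierarchy collapses.
\end{theorem}

The restriction in (4) is needed because $\emptyset$ is admissible in every BAF. The failure of (2) and (3) contains Theorem~3.1 of~\cite{LRTUW} as the case where $L\in\mathsf P$ and $\chi_D$ is a graph. By (6) and (7), a superpolynomial bound for complete semantics with only one of the two conditions of Theorem~\ref{thm:main}(c) would prove $\NP\ne\coNP$.

The least obvious item is (7), since nondeterministic witnesses do not grow with the assumption set. We use one copy of the witness variables for each cardinality of $S$. This adapts Berkowitz's idea that negation can be simulated monotonically on inputs of fixed weight~\cite{Ber}.

\section{Conclusion}

Under admissible and complete semantics, non-flat ABA forces exponentially large graphs in each of the three classes of Theorem~\ref{thm:main}. This needs no unproven hypothesis and only one rule deriving an assumption. Among canonical instantiations for complete semantics, the standard one is worst-case optimal up to the constant in the exponent. For unrestricted instantiations, the exact hypothesis behind a superpolynomial bound is $\coNP\not\subseteq\NPpoly$.

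For order-preserving, defense-sound BAFs under complete semantics, our bounds $2^{\Omega(\sqrt n)}$ and $O(n2^{n/2}+|D|^2)$ do not match. Any stronger version of Fact~\ref{fact:monotone} would transfer through Proposition~\ref{prop:circuit}. On the practical side, Proposition~\ref{prop:upper} suggests looking for fragments in which defense has small monotone circuits, even though there are many derivations.

\appendix

\section{Omitted Proofs of Section~\ref{sec:lower}}

The following observation holds for both ABAFs and BAFs.

\begin{lemma}\label{lem:self}
A closed and conflict-free set $E$ defends nothing that it attacks. It also defends no $b$ such that $\{b\}$ is closed and attacks $b$.
\end{lemma}
\begin{proof}
If $E$ attacks $b$, then $E$ is a closed attacker of $b$, so defending $b$ would require $E$ to attack itself. If $\{b\}$ is a closed attacker of $b$, then defending $b$ requires attacking $b$.
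\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:standard}]
The arguments $\{a\}\vdash a$ give $\asms(A[S])=S$. By Fact~\ref{fact:standard}, $\F_D$ is thus a canonical $\com$-instantiation.

Let $E\in\adm(\F_D)$, and let a closed set $T\subseteq\As$ attack some $a\in\asms(E)$. Since $T$ is closed in $D$, the set $A[T]$ is closed in $\F_D$. It contains an argument for $\overline a$, so it attacks a member of $E$. Hence $E$ attacks $A[T]$, that is, some argument in $E$ concludes the contrary of a member of $T$. So $\asms(E)$ attacks $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
Every set that meets $X'\cup\Lit\cup\{d\}$ attacks itself. Since $d$ is the only assumption heading a rule, a set without $d$ is closed iff it contains no pair $y,\neg y$. By induction over the gates, a set $T$ derives $\overline w$ iff $H$ outputs $1$ when exactly the inputs in $T$ are true. As $f_H(X)=1$ and $H$ is monotone, $H$ outputs $0$ when all inputs are false.

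Let $S\subseteq X\cup\{w\}$ and $Z=S\cap X$. By the above, $S$ is closed and attacks exactly $d$ and the $x'$ with $x\in Z$. So it is conflict-free. We determine what it defends.
\begin{itemize}
\item It does not defend $d$, which is attacked by the closed set $\emptyset$.
\item By Lemma~\ref{lem:self}, it defends no member of $X'\cup\Lit$.
\item A set attacks $x\in X$ iff it contains $x'$, and $\{x'\}$ is closed. So $S$ defends $x$ iff $x\in Z$.
\item The closed sets not attacked by $S$ are those containing neither $d$, nor a pair $y,\neg y$, nor any $x'$ with $x\in Z$. Since $H$ is monotone, one of them attacks $w$ iff $H(Z,\tau)=1$ for some total assignment $\tau$. So $S$ defends $w$ iff $f_H(Z)=1$.
\end{itemize}

For the last claim, take the AF with the arguments $X\cup X'\cup\{w\}$, each labeled by its own singleton, and an argument $r_W$ labeled $\{d\}$ for each $W\subseteq X$ with $f_H(W)=0$. Let $x$ and $x'$ attack each other, and let all $x'$ and $r_W$ attack themselves. Let $r_W$ attack $w$, and let each $x\in X\setminus W$ attack $r_W$.

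The conflict-free sets are the sets $S\subseteq X\cup\{w\}$. Such a set defends no self-attacker, and it defends $x$ iff $x\in S$. It defends $w$ iff $S\cap X$ is contained in no $W$ with $f_H(W)=0$, that is, iff $f_H(S\cap X)=1$. So this AF has the same admissible sets and the same complete sets as $D_H$. Moreover, $A[S]=S=\asms(S)$ for all of them.
\end{proof}

\subsection*{Canonical Instantiations}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Write $f=f_H$, $Z^w=Z\cup\{w\}$ and $B=A[X^w]$. For $Z\subseteq X$, let $h(Z)=1$ iff
\begin{enumerate}
\item[(i)] $w\in\asms(A[Z^w])$, and
\item[(ii)] every $b\in B$ is defended by $A[Z^w\cup\asms(b)]$.
\end{enumerate}
All sets of arguments occurring here are subsets of $B$. Writing $\bigwedge W$ for the conjunction of the variables in $W\subseteq X$, the two conditions are expressed by
\[
\bigvee_{\substack{e\in B\\ w\in\asms(e)}}\bigwedge\bigl(\asms(e)\cap X\bigr)
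\qquad\text{and}\qquad
\bigwedge_{\substack{b\in B\\ (c,b)\in\Att}}\ \bigvee_{\substack{e\in B\\ e\text{ attacks }\cl(c)}}\bigwedge\bigl((\asms(e)\cap X)\setminus\asms(b)\bigr).
\]
So $h$ is monotone and has the required form. We show that $h=f$.

($f\le h$) Let $f(Z)=1$. Then $Z^w\in\sigma(D_H)$, so $\asms(A[Z^w])=Z^w$, which gives (i). For $b\in B$, monotonicity of $f$ gives $Z^w\cup\asms(b)\in\sigma(D_H)$. Hence $A[Z^w\cup\asms(b)]$ is admissible. It contains $b$ and therefore defends it, which gives (ii).

($h\le f$) Suppose that $h(Z)=1$ and $f(Z)=0$. Since $h$ is monotone, we may take $Z$ maximal with $f(Z)=0$. By the hypothesis on $f$, there are distinct $x_1,x_2\in X\setminus Z$. By maximality, both sets $E_i=A[Z^w\cup\{x_i\}]$ belong to $\sigma(\F)$. Put
\[
E=A[Z^w]=E_1\cap E_2 .
\]
As an intersection of closed and conflict-free sets, $E$ is closed and conflict-free. For $b\in E$ we have $\asms(b)\subseteq Z^w$, so (ii) says that $E$ defends $b$. Thus $E$ is admissible. If $\sigma=\com$, then also $\Gamma(E)\subseteq\Gamma(E_1)\cap\Gamma(E_2)=E$.

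In both cases $E\in\sigma(\F)$, and so $\asms(E)\in\sigma(D_H)$. By (i), $w\in\asms(E)\subseteq Z^w$. Lemma~\ref{lem:encoding} and monotonicity give $f(Z)=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\Theta$, $\nu$, $k$ and $\delta$ from Fact~\ref{fact:tseitin}, and fix a power of two $q\ge\max\{2,12\mathrm{e}k/\delta\}$. For a clause $C$, let $I_C$ be the set of indices of its variables. Put
\[
X=\{(C,\rho)\mid C\in\Theta,\ \rho\in[q]^{I_C}\},\qquad U_\alpha=\{(C,\alpha|_{I_C})\mid C\in\Theta\}\quad\text{for }\alpha\in[q]^\nu .
\]
Let $Y$ consist of $\nu\log_2q$ variables, whose assignments encode the vectors $\alpha$ in binary. The condition $\alpha|_{I_C}=\rho$ is then a conjunction $\lambda_{C,\rho}$ of at most $k\log_2q$ literals. Define
\[
H=\bigwedge_{C\in\Theta}\ \bigvee_{\rho\in[q]^{I_C}}\bigl((C,\rho)'\wedge\lambda_{C,\rho}\bigr).
\]
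We have $H(Z,\alpha)=1$ iff $Z\cap U_\alpha=\emptyset$. So $f_H(Z)=1$ iff $Z$ meets every $U_\alpha$. Since $\Theta$ has at least two clauses, $f_H(X)=f_H(X\setminus\{x\})=1$ for all $x\in X$. Since $k$ and $q$ are constants, $|X|=O(\nu)$ and $|D_H|=O(\nu)$.

For $\beta\in[q]^\nu$, let $Z_\beta$ consist of the pairs $(C,\rho)$ such that $C$ is false when each $z_i$ with $i\in I_C$ is made true iff $\rho_i=\beta_i$. The members of $Z_\beta\cap U_\alpha$ correspond exactly to the solutions of $\mathrm{Search}_q(\Theta)$ on input $(\alpha,\beta)$. As $\Theta$ is unsatisfiable, $f_H(Z_\beta)=1$. On the other hand, $f_H(X\setminus U_\alpha)=0$.

Given a canonical $\sigma$-instantiation of $D_H$ with $m$ arguments, the players run the Karchmer--Wigderson protocol~\cite{KW} on the formula of Proposition~\ref{prop:formula}. Alice names a DNF that is false on $X\setminus U_\alpha$. Bob names a term of it that is true on $Z_\beta$. This term is false on $X\setminus U_\alpha$, so Alice can name one of its variables that lies in $U_\alpha$. That variable belongs to $Z_\beta\cap U_\alpha$ and solves the search problem. By Fact~\ref{fact:lifting},
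\[
3\log_2m+O(\log\nu)\ \ge\ \delta\nu .
\]
Hence $m\ge2^{\Omega(\nu)}\ge2^{\Omega(|D_H|)}$. The remaining claims about this family follow from the definition of $D_H$ and Lemma~\ref{lem:encoding}.
\end{proof}

\subsection*{AFs and Admissible Semantics}

\begin{proof}[Proof of Proposition~\ref{prop:equality} and Theorem~\ref{thm:main}(b)]
The assumptions of $D_k$ are $s_u$, $s_v$, $d$ and $u_i^j,v_i^j$ for $i\in[k]$ and $j\in\{0,1\}$. Each has a fresh contrary. For all $i$, $j$ and $z\in\{u,v\}$, the rules are
\begin{gather*}
\overline{z_i^j}\gets z_i^{1-j},\qquad \overline{z_i^j}\gets s_z,\qquad \overline{s_z}\gets s_z,\qquad p_{z,i}\gets z_i^j,\qquad \overline{s_z}\gets p_{z,1},\dots,p_{z,k},\\
\mathit{eq}_i\gets u_i^j,v_i^j,\qquad d\gets\mathit{eq}_1,\dots,\mathit{eq}_k,\qquad \overline d\gets{}.
\end{gather*}
In this proof, put $U_\alpha=\{u_i^{\alpha_i}\mid i\in[k]\}$ and $V_\alpha=\{v_i^{\alpha_i}\mid i\in[k]\}$ for $\alpha\in\{0,1\}^k$.

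(extensions) A set $S$ is conflict-free iff it avoids $s_u,s_v,d$ and contains no pair $z_i^0,z_i^1$. The empty set and all singletons are closed. Hence a conflict-free $S$ defends $z_i^j$ iff it attacks both $z_i^{1-j}$ and $s_z$. This means that $z_i^j\in S$ and that $S$ contains $z_l^0$ or $z_l^1$ for each $l\in[k]$. A conflict-free set fails to be closed iff it equals some $U_\alpha\cup V_\alpha$. No set defends $d$, and by Lemma~\ref{lem:self} no closed conflict-free set defends $s_u$ or $s_v$. Therefore
\[
\adm(D_k)=\com(D_k)=\{\emptyset\}\cup\{U_\alpha,V_\alpha\mid\alpha\in\{0,1\}^k\}\cup\{U_\alpha\cup V_\beta\mid\alpha\ne\beta\}.
\]

(lower bound) Put $P_\alpha=\ext(U_\alpha)$ and $Q_\alpha=\ext(V_\alpha)$. For $\beta\ne\alpha$, the set $P_\beta\cup Q_\alpha$ is contained in $\ext(U_\beta\cup V_\alpha)$ and is thus conflict-free.

Suppose that $P_\alpha\cup Q_\alpha$ were conflict-free. As a union of admissible sets, it would be closed and defend itself, so it would be admissible. If $\sigma=\adm$ or $\F$ is an AF, it would then be contained in some $E\in\sigma(\F)$. But $\asms(E)\in\sigma(D_k)$ would contain $U_\alpha\cup V_\alpha$, which is impossible.

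Consequently, some $b_\alpha\in P_\alpha$ attacks or is attacked by a member of $Q_\alpha$. For $\beta\ne\alpha$ we have $b_\alpha\notin P_\beta$, because $P_\beta\cup Q_\alpha$ is conflict-free. So the $2^k$ arguments $b_\alpha$ are distinct.

(upper bound) Take one argument for each $U_\alpha$ and each $V_\alpha$, labeled by that set. Add mutual attacks between distinct $U$-arguments, between distinct $V$-arguments, and between $U_\alpha$ and $V_\alpha$. Since attacks are symmetric, the admissible sets are the conflict-free sets. These are exactly the sets $A[S]$ with $S\in\sigma(D_k)$.

All of them are complete. Indeed, every argument is attacked, so $\emptyset$ is complete. A conflict-free pair attacks all other arguments, so it is complete by Lemma~\ref{lem:self}. The singleton $\{U_\alpha\}$ attacks the other $U$-arguments, and it does not defend $V_\beta$ against $V_\gamma$ for $\gamma\notin\{\alpha,\beta\}$. Such a $\gamma$ exists because $k\ge2$. The case of $\{V_\alpha\}$ is symmetric.
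\end{proof}

\subsection*{Defense-Sound BAFs}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
Let $P$ be one of the $t$ conflict-free sets. For $Z\subseteq X$, define
\begin{align*}
E_0&=P\cap A[Z\cup\{w\}],\\
E_{i+1}&=\{b\in E_i\cap\Gamma(E_i)\mid\text{every argument supported by $b$ is in }E_i\}.
\end{align*}
This chain decreases, so $E_{m+1}=E_m$. Thus $E_m$ is closed and defends itself. Being a subset of $P$, it is admissible. By induction on $i$ and monotonicity of $\Gamma$, each admissible subset of $E_0$ is contained in every $E_i$. Let $h_P(Z)=1$ iff $w\in\asms(E_m)$.

(circuit) For each argument $b$, the statement $b\in E_0$ is constantly false or a conjunction of variables from $X$. This layer needs $O(m|X|+m)$ gates. Given the statements $e\in E_i$, we compute for each argument $c$ the disjunction
\[
\eta_{i,c}=\bigvee_{e\text{ attacks }\cl(c)}[e\in E_i],
\]
and then
\[
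[b\in E_{i+1}]=[b\in E_i]\wedge\bigwedge_{(c,b)\in\Att}\eta_{i,c}\wedge\bigwedge_{(b,e)\in\Supp}[e\in E_i].
\]
Each round needs $O(m^2)$ gates. A final disjunction over the arguments whose label contains $w$ computes $h_P$, with $O(m^3+m|X|)$ gates in total.

(correctness) If $h_P(Z)=1$, then $w\in\asms(E_m)\subseteq Z\cup\{w\}$. By defense-soundness, $\asms(E_m)$ defends $w$. Lemma~\ref{lem:encoding} and monotonicity give $f_H(Z)=1$.

Conversely, let $f_H(Z)=1$, and choose $P$ containing $\ext(Z\cup\{w\})$. This extension is an admissible subset of $E_0$, so it is contained in $E_m$, and $h_P(Z)=1$. Hence $f_H=\bigvee_Ph_P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:tradeoff}]
Let $f$ be a function from Fact~\ref{fact:monotone} on a set $X$ of $N$ variables. For large $N$ it is not constant, so $f(X)=1$. Let $Y=\{y_x\mid x\in X\}$, and for an assignment $\tau$ let $Z_\tau=\{x\mid y_x\in\tau\}$.

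Take a polynomial-size circuit for $\neg f$ and move its negations to the inputs by De Morgan's laws, keeping two copies of each gate. This gives a polynomial-size monotone circuit $H_0$ over $\Lit$ that accepts $\tau$ iff $f(Z_\tau)=0$. Put
\[
H=H_0\wedge\bigwedge_{x\in X}(x'\vee y_x).
\]
Then $H(Z,\tau)=1$ iff $Z\subseteq Z_\tau$ and $f(Z_\tau)=0$. Since $f$ is monotone, $f_H=f$. The ABAF $D_H$ has $n=4N+2$ assumptions and polynomial size. By Lemma~\ref{lem:encoding}, membership in $\sigma(D_H)$ is decided by one evaluation of $f$. That lemma also provides the unique maximal $\sigma$-set and the required AF.

Now consider a defense-sound $\sigma$-instantiation with $m$ arguments. Proposition~\ref{prop:circuit} applies to the $t$ maximal members of $\sigma(\F)$. If the instantiation is order-preserving, it also applies with $t=1$ to the set $\ext(X\cup\{w\})$. In either case, Fact~\ref{fact:monotone} yields $t(m^3+mN)\ge2^{\Omega(\sqrt N)}$, and hence $mt\ge2^{\Omega(\sqrt n)}$.
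\end{proof}

\section{Omitted Proofs of Section~\ref{sec:upper}}

We begin with a way of prescribing when arguments are defended.

\begin{lemma}\label{lem:gadget}
Let $V$ be a finite set and $\Supp\subseteq V\times V$. For each $v\in V$, let $\gamma_v$ be a negation-free CNF over $V$. There is a BAF with support relation $\Supp$, whose arguments are the members of $V$ and one further argument per clause of each $\gamma_v$, such that
\begin{itemize}
\item its admissible sets are the closed sets $E\subseteq V$ with $E\subseteq\{v\mid E\models\gamma_v\}$, and
\item its complete sets are the closed sets $E\subseteq V$ with $E=\{v\mid E\models\gamma_v\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The argument for a clause of $\gamma_v$ attacks itself and $v$, and it is attacked by the variables of the clause. The conflict-free sets are the subsets of $V$. Clause arguments support nothing, so $E\subseteq V$ defends $v$ iff $E\models\gamma_v$. By Lemma~\ref{lem:self}, a closed $E\subseteq V$ defends no clause argument.
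\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Applying all rules for $|\mathcal L|$ rounds computes $\Thy_D$ by a monotone circuit of size $O(|D|^2)$. We therefore have a monotone circuit with inputs $\As$ and $O(s+|D|^2)$ gates that contains the constant $0$ and nodes $\delta_a$, $\kappa_a$ ($a\in\As$) and $\mathit{conf}$ with the following meaning. On input $S$, the node $\delta_a$ is true iff $a\in\Def_D(S)$, the node $\kappa_a$ is true iff $a\in\Thy_D(S)$, and $\mathit{conf}$ is true iff $S$ attacks itself.

Apply Lemma~\ref{lem:gadget} to the set $V$ of all inputs and gates. For a gate $v$, let $\gamma_v$ be its defining conjunction, disjunction or constant. For an input $a$, let $\gamma_a=\delta_a$. Each $\gamma_v$ has at most two clauses, so there are $O(s+|D|^2)$ arguments. The supports are $(\kappa_a,a)$ for $a\in\As$, and $(\mathit{conf},0)$. Label each input $a$ by $\{a\}$ and all other arguments by $\emptyset$.

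Let $\mathit{val}(S)$ be the set of nodes that are true on input $S$. It is monotone in $S$. A set $E\subseteq V$ with $E\cap\As=S$ satisfies $E=\{v\mid E\models\gamma_v\}$ iff $E=\mathit{val}(S)$ and $S=\Def_D(S)$. Moreover, $\mathit{val}(S)$ is closed iff $S$ is closed and conflict-free. So the complete sets are exactly the sets $\mathit{val}(S)$ with $S\in\com(D)$, and $\ext=\mathit{val}$ gives an order-preserving $\com$-instantiation.

If $E$ is admissible and $S=E\cap\As$, then induction over the gates gives $E\subseteq\mathit{val}(S)$. For each $a\in S$ we have $\delta_a\in E$, and hence $a\in\Def_D(S)$. This is defense-soundness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Split $\As$ into sets $\As_1,\As_2$ of size at most $\lceil n/2\rceil$. All conjunctions of subsets of $\As_1$ and of $\As_2$ can be computed with $O(2^{n/2})$ gates. Every monotone function $h$ on $\As$ satisfies
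\[
h=\bigvee_{W_1\subseteq\As_1}\Bigl(\bigwedge W_1\ \wedge\bigvee_{\substack{W_2\subseteq\As_2\\ h(W_1\cup W_2)=1}}\bigwedge W_2\Bigr).
\]
With unbounded $\vee$-gates, this takes $O(2^{n/2})$ further gates. The $n$ coordinates of $\Def_D$ are monotone, so Proposition~\ref{prop:upper} applies with $s=O(n2^{n/2})$.

Now let $D$ be flat, and put $S^+=\{a\in\As\mid\overline a\in\Thy_D(S)\}$. The greatest set not attacked by $S$ is $\As\setminus S^+$, and it is closed. So $S$ defends $a$ iff $\overline a\notin\Thy_D(\As\setminus S^+)$. Exchanging $\wedge$ with $\vee$ and $0$ with $1$ in the circuit for $\Thy_D$ gives a monotone circuit for $W\mapsto\mathcal L\setminus\Thy_D(\As\setminus W)$. Composing it with the circuit for $S^+$ computes $\Def_D$ with $O(|D|^2)$ gates.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
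\emph{Each of (2)--(7) implies (1).}
This direction follows the compilability reasoning of~\cite{CDLS,LRTUW}. Let $Y=\{y_1,\dots,y_\nu\}$, let $X$ be the set of all clauses with one to three literals over $Y$, and put
\[
H=\bigwedge_{C\in X}\Bigl(C'\vee\bigvee_{\ell\in C}\ell\Bigr).
\]
Then $f_H(Z)=1$ iff the clause set $Z$ is unsatisfiable. In particular, $f_H(X)=1$. The ABAF $D_H$ depends only on $\nu$ and has size $O(\nu^3)$, and $\emptyset$ is closed in it. By Lemma~\ref{lem:encoding}, $Z$ is unsatisfiable iff $Z\cup\{w\}\in\sigma(D_H)$, for either semantics.

Under (2) or (3), this condition can be checked in $\NP$ with advice $\chi_{D_H}$. Under any of (4)--(7), we take the labeled BAF as advice, guess a set $E$, and check that $E\in\sigma(\F)$ and $\asms(E)=Z\cup\{w\}$. So unsatisfiability of 3-CNFs is in $\NPpoly$, which gives (1).

\medskip
\emph{(1) implies (2) and (3).}
Deciding whether $S$ defends $a$ is in $\coNP$, since a closed attacker of $a$ that $S$ does not attack can be guessed and checked. Hence, for both semantics, $\{(D,S)\mid S\in\sigma(D)\}$ is the intersection of a language in $\coNP$ and a language in $\NP$. Under (1), it lies in $\NPpoly$.

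Fix $D$ and the advice, and apply the Cook--Levin construction. We obtain a CNF $\Phi$ of size polynomial in $|D|$, over $\As$ and a set $W$ of further variables, whose models project onto $\As$ exactly as the sets in $\sigma(D)$. Taking $\chi_D=\Phi$ proves (2) and (3).

In the constructions below, the argument $a\in\As$ has label $\{a\}$, and all other arguments have label $\emptyset$.

\medskip
\emph{(1) implies (4).}
We use a variant of the standard reduction from satisfiability~\cite{DT}. Take $\Phi$ for $\sigma=\adm$, and add the clause $v\vee\neg v$ for each variable $v$. The arguments are the literals and the clauses. Complementary literals attack each other, each literal attacks the clauses containing it, and each clause attacks itself and all literals.

The conflict-free sets are the consistent sets of literals. Such a set defends a literal $\ell$ iff it contains $\ell$ and attacks all clauses. So the admissible sets are $\emptyset$ and the total models of $\Phi$. If $\emptyset$ is closed in $D$, then $\emptyset\in\adm(D)$. Choosing a model $\ext(S)$ for each $S\in\adm(D)$ thus gives an $\adm$-instantiation.

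\medskip
\emph{(1) implies (5) and (6).}
Build the same AF from $\Phi$ for $\sigma=\com$. Add an argument $\mathit{ok}$ attacked by all clauses, and an unattacked argument $\mathit{top}$ that supports $\mathit{ok}$.

A non-empty admissible set contains a literal or, by closedness, $\mathit{ok}$. It therefore attacks all clauses, so its literals form a total model of $\Phi$. The label of an admissible set is thus empty or complete in $D$, which gives defense-soundness.

Every complete set contains $\mathit{top}$, so it has the form $M\cup\{\mathit{top},\mathit{ok}\}$ for a total model $M$. Conversely, each such set is admissible and attacks all other arguments. It is complete by Lemma~\ref{lem:self}. So we have a $\com$-instantiation.

\medskip
\emph{(1) implies (7).}
Take $\Phi$ for $\sigma=\com$. For $0\le j\le n$, let $\Phi_j$ be $\Phi$ with $W$ replaced by a fresh copy $W_j$. Add variables $t_1,\dots,t_n$, and read $t_0$ as true and $t_{n+1}$ as false. Define the CNF
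\[
\Psi=\bigwedge_{j=0}^n\ \bigwedge_{C\in\Phi_j}(\neg t_j\vee t_{j+1}\vee C).
\]
We now view models as sets of true variables. Under every assignment there is a $j$ with $t_j$ true and $t_{j+1}$ false. So each model $M$ of $\Psi$ satisfies some $\Phi_j$, and $M\cap\As\in\com(D)$.

Conversely, let $S\in\com(D)$ and $j=|S|$. Choose $\omega_S\subseteq W_j$ with $S\cup\omega_S\models\Phi_j$, and put
\[
M(S)=S\cup\{t_1,\dots,t_j\}\cup W_0\cup\dots\cup W_{j-1}\cup\omega_S .
\]
Only the index $j$ has $t_j$ true and $t_{j+1}$ false, so $M(S)\models\Psi$. If $S\subsetneq T\in\com(D)$, then $|T|>j$ and $M(T)$ contains all of $W_j$. Hence $M(S)\subseteq M(T)$.

It remains to realize the models of $\Psi$ as complete sets. Apply Lemma~\ref{lem:gadget}, where $V$ consists of the variables of $\Psi$ (including all of $\As$ and all $W_j$) and two elements $p_C,q_C$ for each clause $C$ of $\Psi$. For a variable $v$, let $\gamma_v=v$. Let $\gamma_{p_C}$ be the conjunction of the variables occurring negatively in $C$, and let $\gamma_{q_C}$ be the disjunction of those occurring positively. The supports are the pairs $(p_C,q_C)$.

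For a set $M$ of variables, let $\widehat M$ be $M$ together with those $p_C$ and $q_C$ whose formula is true in $M$. The sets $\widehat M$ are exactly the solutions of $E=\{v\mid E\models\gamma_v\}$, and $\widehat M$ is closed iff $M\models\Psi$. Since $\widehat M$ is monotone in $M$, the map $\ext(S)=\widehat{M(S)}$ gives a small order-preserving $\com$-instantiation.

\medskip
The last sentence of the theorem follows from Yap's theorem~\cite{Yap}.
\end{proof}

\end{document}
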